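\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}{Definition}
\newtheorem*{rem}{Remark}
\newenvironment{NewProof}{{\noindent\it Proof.}}{\hfill $\blacksquare$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks[4]

\begin{document}
\title{Flow Sampling on Long Paths with Cross Traffic: Asymptotic Optimality of the Whittle Index Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In flow sampling, a controller queries one device of a flow path per slot, while other flows query the same devices at random. Shao, Liew, Chen, and Du derived the Whittle index of this problem and proposed a second-order index that needs no traffic statistics. They supported both policies by simulation, and the best ratio to the optimal cost that they proved, for a different policy, is two. This paper proves guarantees for the two index policies in a large-scale regime. The regime requires the optimal cost to be large compared with every accuracy weight, and the devices with vanishing cross traffic to be a negligible part of the path. For any fixed $c\in(0,1)$, it includes $M\to\infty$ devices with arbitrary weights in $[c,1]$ and arbitrary cross-traffic probabilities in $[c/M,1/(cM)]$. In this regime,
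1) the ratio of the cost of the Whittle index policy to the optimal cost tends to one;
2) the limiting ratio of the second-order index policy is at most $25/24$;
3) the constant $25/24$ cannot be replaced by $1.03$.
All devices may be different, and no global attractor is assumed. The proof rests on an entropy inequality that excludes oscillations of the fluid limit. It gives no rate of convergence.
\end{abstract}

\section{Introduction}
A software-defined Internet-of-Things (IoT) network is monitored by reading flow statistics from its devices. Some devices report more accurate statistics than others, but every query costs energy, so the queries should also be spread along the path. Shao, Liew, Chen, and Du \cite{SLCD} captured this tradeoff in a Markov decision process. Each of the $M$ devices on a path has a counter that measures the time since its last query, and the cost is a weighted sum of the counters. A counter returns to zero when the controller samples the device for the flow under study. It also returns to zero when the device is sampled for another flow. We call the latter events \emph{cross traffic}.

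The central result of \cite{SLCD}, its Theorem~7, is a closed-form Whittle index. Letting the cross traffic tend to zero in that formula gives a second-order index, which can be computed without traffic statistics. Neither policy comes with a performance bound, and the optimality of the Whittle index policy for large $M$ is left open in \cite[Sec.~VI-A]{SLCD}. The guarantee proved there is that a randomized state-independent policy costs twice a lower bound. Three lines of work bear on the open question.

\textbf{Global attractor conditions} -- Whittle \cite{Whittle} conjectured that his index policy becomes optimal as the number of arms grows. Weber and Weiss \cite{WW} showed that the conjecture is false in general, and true for identical arms if the fluid dynamics have a globally attracting equilibrium. Verloop \cite{Verloop} treated finitely many classes of arms under the same kind of condition. The condition has to be verified for each model.

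\textbf{Age of information} -- The counters are ages, so the closest models come from age-of-information scheduling over unreliable channels. Kadota et al.\ \cite{Kadota} proved multiplicative guarantees for several policies, including the Whittle index policy. Maatouk et al.\ \cite{Maatouk} proved its asymptotic optimality under a recurrence condition that is checked numerically. Kriouile, Assaad, and Maatouk \cite{Kriouile} removed that condition for two classes of users, given a condition on the fraction of users scheduled. These models have no cross traffic.

\textbf{Other policies} -- The attractor condition can be avoided by changing the policy \cite{HXCW}. Zhang, Hong, and Wang \cite{ZHW} and Narasimha and Gast \cite{NG} did so for arms that are all different, with policies built from linear programs. These results concern arms with a fixed finite state space, a fixed fraction of which can be activated. In flow sampling, one device out of $M$ is sampled, and the relevant counter values grow with $M$.

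This paper analyzes the two index policies of \cite{SLCD} without modifying them. We assume that no single weight is comparable to the optimal cost, and that cross traffic does not vanish on the time scale of the sampling cycle (Definition~\ref{def:large}). Under these assumptions, Theorem~\ref{thm:W} shows that the Whittle index policy is asymptotically optimal, even if all devices are different. In this regime, the factor two of \cite{SLCD} thus becomes $1+o(1)$. Theorem~\ref{thm:S} shows that the worst limiting loss of the second-order index policy in the same regime lies between $3\%$ and $4.17\%$. To our knowledge, these are the first guarantees for either policy in the presence of cross traffic.

The main task is to rule out persistent oscillations of the largest index. Write this index as $X^2/2$ in the fluid limit. We show that, for each type of device, the slope of $X$ has nonpositive mean over the moments at which that type is sampled. Some device is sampled in every slot, and a stationary process has no drift. Hence all these means vanish, which forces $X$ to be constant.

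Several ingredients are classical. The lower bound is Whittle's relaxation \cite{Whittle}, and the passage through a fluid limit follows the plan of \cite{WW}. Entropy methods for age-structured equations are due to Michel, Mischler, and Perthame \cite{MMP}. Adding up dissipation inequalities of coupled subsystems is an idea of Willems \cite{Willems}. The new ingredient is Lemma~\ref{lem:entropy}, an entropy inequality for a population that is reset at a moving age boundary.

\section{Problem Formulation}\label{sec:model}
\subsection{The Model}
Device $i\in\{1,\dots,M\}$ has accuracy weight $\varphi_i>0$ and cross-traffic probability $p_i\in(0,1)$. We put $q_i=1-p_i$. A common factor in the weights changes neither the policies nor the cost ratios below, so we normalize $\max_i\varphi_i=1$.

Let $H_i^t$ be independent Bernoulli variables with mean $p_i$. Let $A_i^t\in\{0,1\}$ indicate that the controller samples device $i$ in slot $t$, where $\sum_iA_i^t=1$. This decision may be randomized and may depend on everything before slot $t$. The counters start from zero and obey
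\[
n_i^{t+1}=(1-A_i^t)(1-H_i^t)(n_i^t+1).
\]
The average cost of a policy is
\[
J=\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\sum_{i=1}^M\varphi_i\,\E[n_i^t],
\]
and $J^*$ is its infimum over all policies.

\begin{defi}[Index policies \cite{SLCD}]
An index policy samples the device with the largest $I_i(n_i^t)$, with ties broken by label. The Whittle index and the second-order index are, respectively,
\begin{equation}\label{eq:indices}
I_i(n)=\frac{\varphi_iq_i}{p_i^2}\left[q_i^{n+2}+(n+2)p_i-1\right],\qquad
I_i(n)=\frac{\varphi_i}{2}(n+1)(n+2).
\end{equation}
The average costs of the two policies are denoted by $J_{\rm W}$ and $J_{\rm S}$.
\end{defi}

Under an index policy, the counters form a Markov chain that jumps to the zero state with probability at least $\prod_ip_i$ in each slot. It therefore converges to a unique stationary law. Since $\Pr(n_i^t\ge n)\le q_i^n$, the average cost is the stationary mean cost.

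\subsection{The Large-Scale Regime}
We consider sequences of instances and omit the sequence index.

\begin{defi}[Large-scale sequence]\label{def:large}
A sequence of instances is large-scale if the following hold with $T=\sqrt{J^*}$.
\begin{itemize}
\item[(A1)] $T\to\infty$.
\item[(A2)] $\varepsilon_R\to0$ as $R\to\infty$, where
$\displaystyle\varepsilon_R=\limsup\frac1T\sum_{i:\,p_i<1/(RT)}\sqrt{\varphi_i}$.
\end{itemize}
\end{defi}

The number $T$ is the time scale of the sampling cycle. Condition (A2) holds whenever $T\min_ip_i$ is bounded away from zero, and it also permits a small share of exceptional devices. Proposition~\ref{prop:families} gives sufficient conditions that do not involve $J^*$.

\section{A Sharper Lower Bound}\label{sec:lower}
Define
\[
\kappa_i=\frac{\varphi_iq_i}{p_i},\qquad \alpha_i(n)=\frac{q_i^n}{1+q_i+\dots+q_i^n}.
\]
Here $\kappa_i$ is the cost of device $i$ if the controller never samples it, and $\alpha_i(n)$ is its sampling rate if the controller samples it whenever its counter equals $n$.

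Fix a policy and a sequence of horizons along which all expected state-action frequencies converge. Let $\omega_i(n)$ be the frequency of $\{n_i^t=n\}$, let $\xi_i(n)$ be that of $\{n_i^t=n,A_i^t=1\}$, and let $J_i=\varphi_i\sum_nn\,\omega_i(n)$.

\begin{lem}[Conservation laws]\label{lem:cons}
We have $\sum_{i,n}\xi_i(n)=1$ and, for every $i$,
\begin{equation}\label{eq:cons}
J_i=\kappa_i\Big(1-\sum_n(n+1)\xi_i(n)\Big),\qquad \sum_n\frac{\xi_i(n)}{\alpha_i(n)}\le1 .
\end{equation}
\end{lem}
\begin{NewProof}
See Appendix~\ref{app:lower}.
\end{NewProof}

The lower bound of \cite[Theorem~1]{SLCD} is
\begin{equation}\label{eq:LB}
L_B=\min\Big\{\frac12\sum_i\varphi_i\Big(\frac1{p_i+q_iz_i}-1\Big):\ z_i\ge0,\ \sum_iz_i\le1\Big\}.
\end{equation}
It discards the variance of the time between resets. Whittle's relaxation keeps this variance, and it will turn out to be asymptotically exact.

\begin{prop}[Lower bound]\label{prop:lower}
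Let
\[
g_i(\lambda)=\kappa_i-\sup_{n\ge0}\alpha_i(n)\big(\kappa_i(n+1)-\lambda\big)^+,\qquad
L^*=\sup_{\lambda\ge0}\Big\{\sum_ig_i(\lambda)-\lambda\Big\}.
\]
Then $L_B\le L^*\le J^*$. Moreover,
\begin{equation}\label{eq:glow}
g_i(\lambda)\ge\kappa_i\Big(1-e^{(1-\lambda p_i^2/\varphi_i)/2}\Big)^+ .
\end{equation}
\end{prop}
\begin{NewProof}
See Appendix~\ref{app:lower}.
\end{NewProof}

\begin{prop}[Two large-scale families]\label{prop:families}
A sequence is large-scale in each of the following cases.
\begin{enumerate}[a)]
\item $M\to\infty$, and the empirical distributions of $(\varphi_i,Mp_i)$ are tight in $(0,1]\times(0,\infty)$.
\item $\Phi=\sum_i\varphi_i\to\infty$, and all $p_i$ equal a number $p\in[c/\Phi,1-c]$, where $c>0$ is fixed.
\end{enumerate}
\end{prop}
\begin{NewProof}
See Appendix~\ref{app:lower}.
\end{NewProof}

\section{The Fluid Limit of an Index Policy}\label{sec:fluid}
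Fix one of the two index policies, with cost $J$, and run it in stationarity over all integer slots. In this section, $T$ may be any sequence that satisfies $T^2\ge J^*$, (A1), and (A2).

\subsection{Scaling}
The \emph{type} of device $i$ is $\theta_i=(\varphi_i,\pi_i)$ with $\pi_i=Tp_i$. Types lie in $\Theta=(0,1]\times(0,\infty)$, and we put $\mu_T=T^{-1}\sum_i\delta_{\theta_i}$. For $R\ge3$, the set
\[
\Theta_R=\{(\varphi,\pi)\in\Theta:\ \max(1/\pi,\ \pi^2/\varphi)\le R\}
\]
is compact. A device is \emph{core} if $\theta_i\in\Theta_R$, \emph{light} if $\pi_i^2/\varphi_i>R$, and \emph{slow} otherwise. Every slow device appears in the sum in (A2).

Let $w(y)=y-1+e^{-y}$. Put $\psi(y)=\sqrt{2w(y)}$ for the Whittle index, $\psi(y)=y$ for the second-order index, and
\[
\psi_\theta(\tau)=\frac{\sqrt\varphi}{\pi}\,\psi(\pi\tau).
\]
By \eqref{eq:indices}, uniformly for $(\theta_i,n/T)$ in compact subsets of $\Theta\times[0,\infty)$,
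\begin{equation}\label{eq:indexlimit}
T^{-1}\sqrt{2I_i(n)}-\psi_{\theta_i}(n/T)\to0 .
\end{equation}
Differentiation shows that $(1-e^{-y})^2\le2w(y)\le y^2$. For the Whittle index, $\psi'(y)=(1-e^{-y})/\sqrt{2w(y)}$ therefore lies between $(1-e^{-y})/y$ and $1$. Hence both indices satisfy
\begin{equation}\label{eq:slope}
e^{-y}\le\psi'(y)\le1\qquad(y>0).
\end{equation}

Let $i(t)$ be the device sampled in slot $t$. The \emph{level} $X_T$ is the piecewise linear function with
\[
X_T(t/T)=T^{-1}\sqrt{2\max_iI_i(n_i^t)}\qquad(t\in\mathbb Z).
\]
The following random measure on $\Theta\times\R^2$ records, for each sample, the type of the device, the time of its previous reset, and the sampling time:
\[
\nu_T=\frac1T\sum_{t\in\mathbb Z}\delta_{\left(\theta_{i(t)},\ (t-n^t_{i(t)})/T,\ t/T\right)} .
\]

\begin{lem}[A priori bounds]\label{lem:apriori}
For fixed $R\ge3$ and all large $T$,
\begin{equation}\label{eq:apriori}
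\sum_{\rm light}\kappa_i\le4T^2,\qquad\sum_{\rm core}\kappa_i\le6R^2T^2,\qquad\mu_T(\Theta_R)\le12R^4 .
\end{equation}
The function $X_T(t)-2t$ is nonincreasing, and $\limsup\E X_T(0)^2<\infty$. Finally, $\limsup T^{-2}\sum_{\rm slow}J_i\le C\varepsilon_R$, with $C$ independent of $R$.
\end{lem}
\begin{NewProof}
See Appendix~\ref{app:fluid}.
\end{NewProof}

We pass to a subsequence along which $\mu_T$ converges vaguely to a locally finite measure $\mu$. From now on, $R$ runs through a sequence tending to infinity with $\mu(\partial\Theta_R)=0$. After a further extraction, $T^{-2}\sum_{\rm light}\kappa_i$ has a limit $\zeta_R$ for each such $R$. These limits decrease to some $\zeta\ge0$.

\begin{prop}[Fluid limit]\label{prop:fluid}
Suppose $\mu\ne0$. Along a subsequence, $(X_T,\nu_T)$ converges in law to a pair $(X,\nu)$, in the local $L^1$ and vague topologies. The process $X$ is stationary and right-continuous, and $\E X(0)<\infty$. Almost surely:
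\begin{enumerate}[a)]
\item $X(t)-2t$ is nonincreasing, and $X\ge x_0$ for a constant $x_0>0$.
\item The $t$-marginal of $\nu$ is Lebesgue measure.
\item For $\nu$-almost every $(\theta,s,t)$, we have $\psi_\theta(t-s)=X(t)$, and $\psi_\theta(t'-s)\le X(t')$ for all $t'\in[s,t]$.
\item For every Borel function $f\ge0$,
\begin{equation}\label{eq:balance}
\int f(\theta,s)e^{\pi(t-s)}d\nu=\int f(\theta,t)\,d\nu+\iint f(\theta,s)\,\pi\,\mu(d\theta)\,ds .
\end{equation}
\end{enumerate}
\end{prop}
\begin{NewProof}
See Appendix~\ref{app:fluid}.
\end{NewProof}

\subsection{The Decoupled Dynamics}
Given the level, the types evolve separately. Define
\[
\sigma_\theta(t)=\sup_{t'\le t}\big\{t'-\psi_\theta^{-1}(X(t'))\big\},\qquad a_\theta(t)=t-\sigma_\theta(t)\ge\psi_\theta^{-1}(x_0)>0 .
\]
One may read $a_\theta(t)$ as the largest scaled counter of type $\theta$, and $\sigma_\theta(t)$ as the time at which that counter was last zero. We write $\sigma^j$ for the $j$-fold iterate of $\sigma$.

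\begin{prop}[Sampling rate of a type]\label{prop:type}
Suppose $\mu\neq0$. Almost surely, for $\mu$-almost every $\theta$, the functions $\sigma_\theta$ and $Z_\theta=\sum_{j\ge1}e^{\pi\sigma_\theta^j}$ are locally absolutely continuous. With $u_\theta(t)=e^{-\pi t}Z_\theta'(t)$, the measure $\nu$ is the image of $u_\theta(t)\,dt\,\mu(d\theta)$ under $(\theta,t)\mapsto(\theta,\sigma_\theta(t),t)$. In particular,
\begin{equation}\label{eq:budget}
\int u_\theta(t)\,\mu(d\theta)=1\quad\text{for almost every }t.
\end{equation}
For almost every $(\theta,t)$ with $u_\theta(t)>0$,
\begin{equation}\label{eq:contact}
X(t)=\psi_\theta(a_\theta(t)),\qquad X'(t)=\sqrt\varphi\,\psi'(\pi a_\theta(t))\,a_\theta'(t).
\end{equation}
\end{prop}
\begin{NewProof}
See Appendix~\ref{app:type}.
\end{NewProof}

For a stationary process $F$, write $\av F=\E\int_0^1F(t)\,dt$. The next lemma concerns a single type, with the unit of time chosen so that $\pi=1$.

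\begin{lem}[Entropy inequality]\label{lem:entropy}
Let $a$ be a stationary, locally absolutely continuous process with $a\ge\delta$ for a constant $\delta>0$. Suppose that $\sigma(t)=t-a(t)$ is nondecreasing, and put $Z=\sum_{j\ge1}e^{\sigma^j}$ and $u=e^{-t}Z'$. Let $k$ be a continuous function with $e^{-y}\le k(y)\le1$ for $y>0$. If $\av u$ and $\av{u\,k(a)|a'|}$ are finite, then
\[
\av{u\,k(a)\,a'}\le0 .
\]
Equality holds only if $a$ is almost surely constant in time.
\end{lem}
\begin{NewProof}
See Appendix~\ref{app:entropy}.
\end{NewProof}

\subsection{Convergence to Equilibrium}
A type that is sampled at a constant threshold $b\in(0,\infty)$ has scaled sampling rate and scaled cost
\[
\alpha_\theta(b)=\frac{\pi}{e^{\pi b}-1},\qquad c_\theta(b)=\frac\varphi\pi\Big(1-\frac{\pi b}{e^{\pi b}-1}\Big).
\]
We set $\alpha_\theta(\infty)=0$ and $c_\theta(\infty)=\varphi/\pi$.

\begin{prop}[The level is constant]\label{prop:const}
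Suppose $\mu\ne0$. There is a unique $x>0$ for which the thresholds $b_\theta=\psi_\theta^{-1}(x)$ satisfy
\begin{equation}\label{eq:level}
\int\alpha_\theta(b_\theta)\,\mu(d\theta)=1 .
\end{equation}
Almost surely, $X\equiv x$, $a_\theta\equiv b_\theta$, and $u_\theta\equiv\alpha_\theta(b_\theta)$.
\end{prop}
\begin{NewProof}
Since $X(t)-2t$ is nonincreasing, $X'\le2$ and $\int_0^1X'\,dt\ge X(1)-X(0)$. By stationarity, $\av{X'}\ge0$ and $\av{|X'|}\le4$. Equations \eqref{eq:budget} and \eqref{eq:contact} give
\[
0\le\av{X'}=\int\sqrt\varphi\,\av{u_\theta\,\psi'(\pi a_\theta)\,a_\theta'}\,\mu(d\theta).
\]
They also give the same identity with $|X'|$ and $|a_\theta'|$, and $\int\av{u_\theta}\,d\mu=1$. The process $a_\theta$ is stationary because its definition commutes with time shifts of $X$. By Fubini's theorem and \eqref{eq:slope}, Lemma~\ref{lem:entropy} applies to $t\mapsto\pi a_\theta(t/\pi)$ and $k=\psi'$ for $\mu$-almost every $\theta$.

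The integrand is thus nonpositive, so it vanishes almost everywhere, and almost every $a_\theta$ is constant in time. For such a type, $u_\theta=\alpha_\theta(a_\theta)>0$. Then \eqref{eq:contact} and right-continuity show that $X$ is constant in time. By \eqref{eq:budget}, its value solves \eqref{eq:level}. The left side of \eqref{eq:level} is strictly decreasing in $x$ wherever it is finite, so this value is unique and deterministic.
\end{NewProof}

For $\ell>0$, let $y^*>0$ solve $w(y^*)=\ell\pi^2/\varphi$. Then
\begin{equation}\label{eq:gtheta}
g_\theta(\ell):=\min_{0<b\le\infty}\{c_\theta(b)+\ell\alpha_\theta(b)\}=\frac\varphi\pi\big(1-e^{-y^*}\big),
\end{equation}
and the minimum is attained at $\pi b=y^*$. Indeed, with $y=\pi b$, the expression in braces is $\frac\varphi\pi\big(1-\frac{y-w(y^*)}{e^y-1}\big)$. The inequality $y-w(y^*)\le e^{-y^*}(e^y-1)$ is equivalent to $1+y-y^*\le e^{y-y^*}$.

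\begin{prop}[Limiting costs]\label{prop:cost}
Along the subsequence, for every $\ell>0$,
\begin{align}
\limsup J/T^2&\le\zeta+\int c_\theta(b_\theta)\,\mu(d\theta),\label{eq:up}\\
\liminf L^*/T^2&\ge\zeta+\int g_\theta(\ell)\,\mu(d\theta)-\ell.\label{eq:down}
\end{align}
If $\mu=0$, both integrals are read as zero. If all types stay in one set $\Theta_R$, then $J/T^2\to\int c_\theta(b_\theta)\,d\mu$.
\end{prop}
\begin{NewProof}
See Appendix~\ref{app:cost}.
\end{NewProof}

\section{Performance of the Index Policies}\label{sec:main}
\subsection{Whittle Index Policy}
\begin{thm}[Asymptotic optimality]\label{thm:W}
Along every large-scale sequence,
\[
\frac{J_{\rm W}}{J^*}\to1\qquad\text{and}\qquad\frac{L^*}{J^*}\to1 .
\]
In particular, for all $c,\epsilon\in(0,1)$ there is an $M_0$ such that $J_{\rm W}\le(1+\epsilon)J^*$ for every instance with $M\ge M_0$, $\varphi_i\in[c,1]$, and $p_i\in[c/M,1/(cM)]$.
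\end{thm}
\begin{NewProof}
Take $T=\sqrt{J^*}$. Since $L^*\le T^2\le J_{\rm W}$, it suffices to show that every subsequence has a further subsequence with $\limsup J_{\rm W}/T^2\le\liminf L^*/T^2$. We use the one constructed in Section~\ref{sec:fluid}.

If $\mu=0$, let $\ell\downarrow0$ in Proposition~\ref{prop:cost}. Otherwise take $\ell=x^2/2$. For the Whittle index, $\psi_\theta(b_\theta)=x$ means $w(\pi b_\theta)=\ell\pi^2/\varphi$, so $b_\theta$ attains the minimum in \eqref{eq:gtheta}. By \eqref{eq:level},
\begin{equation}\label{eq:match}
\int g_\theta(\ell)\,d\mu-\ell=\int c_\theta(b_\theta)\,d\mu .
\end{equation}
The right sides of \eqref{eq:up} and \eqref{eq:down} therefore agree.

A sequence of counterexamples to the last assertion, with $M\to\infty$, would be large-scale by Proposition~\ref{prop:families}a). It would contradict the first assertion.
\end{NewProof}

\subsection{The Second-Order Index Policy}
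The second-order index also settles at a constant level, but its thresholds $b_\theta=x/\sqrt\varphi$ ignore the cross traffic. The resulting loss is small, although it need not vanish.

\begin{thm}[Loss of the second-order index]\label{thm:S}
Along every large-scale sequence, $\limsup J_{\rm S}/J^*\le25/24$. There is a large-scale sequence, with equal weights and two values of $p_i$, along which $\liminf J_{\rm S}/J^*>1.03$.
\end{thm}
\begin{NewProof}
See Appendix~\ref{app:second}.
\end{NewProof}

\begin{rem}
The simulations of \cite{SLCD} use weights $\varphi_i=\rho^{M-i}$. Proposition~\ref{prop:families}b) covers these weights when $\rho\to1$, $M\to\infty$, and $p$ lies in the stated range. For fixed $\rho<1$ and fixed $p$, the optimal cost stays bounded, so (A1) fails and our theorems do not apply. They also do not apply to $M$ devices of comparable weight with $\max_ip_i=o(1/M)$.
\end{rem}

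\section{Numerical Examples}
The values in this section follow from closed-form expressions.

\textbf{Identical devices} -- Let $\varphi_i=1$ and $p_i=1/M$, and take $T=M$. Equation \eqref{eq:level} gives $b=\log2$, so $J^*/M^2$ and $J_{\rm W}/M^2$ tend to $1-\log2\approx0.307$. In comparison, $L_B/M^2\to0.25$, and the weighted-probability policy of \cite{SLCD} has limit $0.5$. Neither end of the earlier factor-two bound is asymptotically exact.

\textbf{A short path} -- Let $M=2$, $(\varphi_1,\varphi_2)=(1,1/2)$, and $(p_1,p_2)=(1-\epsilon,1/2)$. The second-order policy never samples device~2 at counter zero, because $I_2(0)<I_1(0)$. Hence $\omega_2(1)=\omega_2(0)/2\ge1/4$ and $J_{\rm S}\ge1/8$. Sampling device~2 in every slot costs $\epsilon/(1-\epsilon)$. Thus $J_{\rm S}/J^*$ is unbounded over all instances, and Theorem~\ref{thm:S} needs some restriction on the instance.

\section{Conclusion}
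This paper studied the two index policies for flow sampling under conditions (A1) and (A2), without grouping the devices into classes. In that regime:
\begin{enumerate}
\item Every stationary fluid limit of the largest index is constant, provided that the limiting type measure is nonzero.
\item The Whittle index policy is asymptotically optimal, and the bound $L^*$ is asymptotically exact.
\item The worst limiting ratio of the second-order index policy lies in $(1.03,\,25/24]$.
\end{enumerate}
The rate of convergence and the exact worst ratio in 3) remain open.

\appendices
\section{The Lower Bound}\label{app:lower}
This appendix proves Lemma~\ref{lem:cons} and Propositions~\ref{prop:lower} and~\ref{prop:families}. We omit the subscript $i$ where possible.

\emph{Lemma~\ref{lem:cons}.} The bound $\Pr(n^t\ge n)\le q^n$ allows sums and limits to be exchanged. Hence $\sum_n\omega(n)=1$, $\sum_{i,n}\xi_i(n)=1$, and $\sum_iJ_i\le J$. The dynamics give
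\begin{equation}\label{eq:flow}
\omega(n+1)=q\,(\omega(n)-\xi(n)).
\end{equation}
Multiplying by $n+1$ and summing gives $p\sum_nn\omega(n)=q\big(1-\sum_n(n+1)\xi(n)\big)$, which is the first part of \eqref{eq:cons}. Iterating \eqref{eq:flow} gives
\begin{equation}\label{eq:flow2}
\omega(m)\ge\sum_{n\ge m}q^{m-n}\xi(n).
\end{equation}
Summing over $m$ gives the second part.

\emph{Proposition~\ref{prop:lower}.} By \eqref{eq:cons},
\[
J_i+\lambda\sum_n\xi_i(n)=\kappa_i-\sum_n\xi_i(n)\big(\kappa_i(n+1)-\lambda\big)\ge g_i(\lambda).
\]
Summing over $i$ proves $J^*\ge L^*$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
(n+1)\alpha(n)\le q^{n/2}\le e^{-pn/2}.
\end{equation}
If $\kappa(n+1)>\lambda$, then $pn>\lambda p^2/\varphi-1$. Together with \eqref{eq:amgm}, this proves \eqref{eq:glow}.

By \eqref{eq:cons}, $g(\lambda)$ is the infimum of the cost plus $\lambda$ times the sampling rate over all threshold rules, including the rule that never samples. Under a threshold rule with rate $z$, the times between resets are independent copies of a variable $D$ with mean $1/(p+qz)$. The cost is $\varphi\,\E[D(D-1)]/(2\E D)\ge\frac\varphi2(\E D-1)$. Hence $L^*$ is at least the Lagrangian dual value of \eqref{eq:LB}. That program is convex and strictly feasible, so its dual value is $L_B$.

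\emph{Proposition~\ref{prop:families}.} In case a), there are constants $c,C>0$ such that at least $M/2$ devices have $\varphi_i\ge c$ and $p_i\le C/M$. In \eqref{eq:LB}, at least $M/4$ of these have $z_i\le4/M$, and all summands are nonnegative. Thus $T\ge c'M$ for some $c'>0$ and all large $M$. The quantity in (A2) is at most $(c'M)^{-1}\#\{i:Mp_i<1/(c'R)\}$, which is uniformly small for large $R$ by tightness.

In case b), Jensen's inequality and $\sum_i\varphi_iz_i\le1$ give $L_B\ge\frac\Phi2\big(\frac1{p+1/\Phi}-1\big)$. For large $\Phi$, this is at least $c'\Phi/p$ with $c'>0$ fixed. Hence $T\to\infty$ and $(Tp)^2\ge cc'$.

\section{Construction of the Fluid Limit}\label{app:fluid}
This appendix proves Lemma~\ref{lem:apriori} and Proposition~\ref{prop:fluid}.

\subsection{A Priori Bounds}
Proposition~\ref{prop:lower} gives $\sum_ig_i(\ell T^2)\le(1+\ell)T^2$. By \eqref{eq:glow}, we have $g_i(\ell T^2)\ge(1-1/e)\kappa_i$ for light devices when $\ell=1$, and for core devices when $\ell=3R^2$. This proves the first two bounds in \eqref{eq:apriori}. A core device has $p_i\le\sqrt R/T$ and $\varphi_i/\pi_i\ge R^{-2}$. Thus $\kappa_i\ge T/(2R^2)$ for large $T$, and the third bound follows.

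Let $\hat q=q$ for the Whittle index and $\hat q=1$ for the second-order index, and let $d(n)=\sum_{j=0}^n\hat q^{\,j}$. Both indices have the form $I(n)=\varphi\hat q\sum_{m=0}^nd(m)$. Since $d(m)^2-d(m-1)^2\le2d(m)$, where $d(-1)=0$,
\begin{equation}\label{eq:sandwich}
\varphi\hat q\,d(n)^2\le2I(n)\le\varphi(n+1)(n+2).
\end{equation}
It follows that
\[
0\le\sqrt{2I(n+1)}-\sqrt{2I(n)}\le\frac{2\varphi\hat q\,d(n+1)}{\sqrt{2I(n+1)}}\le2 .
\]
A counter increases by at most one per slot, so $X_T(t)-2t$ is nonincreasing.

Let $Y_m=\sum_{n\ge m}\omega(n)$. By \eqref{eq:flow}, $Y_{m+1}\le qY_m$. Therefore
\[
\E n=\sum_{m\ge0}(Y_{2m+1}+Y_{2m+2})\le2\sum_{m\ge0}q^{m+1}Y_m\le2\hat q\,\E d(n).
\]
With \eqref{eq:sandwich}, this gives
\begin{equation}\label{eq:Ji}
J_i\le2\sqrt{\varphi_i}\;T\,\E X_T(0).
\end{equation}
Next, $I(n)\le1+3\varphi n(n+1)/2$. By \eqref{eq:flow2}, $\sum_n\xi(n)n(n+1)/2\le\sum_mm\,\omega(m)$. Hence
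\[
T^2\,\E X_T(0)^2=2\sum_{i,n}\xi_i(n)I_i(n)\le2+6J .
\]
Fix an $R$ with $\varepsilon_R<1$. Using $J_i\le\kappa_i$ for core and light devices and \eqref{eq:Ji} for slow devices, we get $J/T^2\le4+6R^2+2\E X_T(0)$ for large $T$. The last two inequalities bound $\E X_T(0)^2$. The claim about slow devices now follows from \eqref{eq:Ji}.

\subsection{Compactness and Property a)}
On $[-K,K]$ we have $0\le X_T\le X_T(-K)+4K$, and $X_T(t)-2t$ is monotone. By Helly's theorem and Lemma~\ref{lem:apriori}, $X_T$ is tight in local $L^1$. The measures $\nu_T$ have deterministically bounded mass on bounded time intervals, so they are tight in the vague topology. Let $(X,\nu)$ be a subsequential limit in law.

The function $X(t)-2t$ has a nonincreasing right-continuous version, which we use. The law of $X_T$ is invariant under shifts by multiples of $1/T$, so $X$ is stationary. Fatou's lemma gives $\E X(0)=\av X<\infty$.

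Since $\mu\ne0$, there are $R$ and $m>0$ such that at least $mT$ devices are core for all large $T$. Put $\delta=\min(m/4,1/(8\sqrt R))$, and consider the $\lceil\delta T\rceil$ slots before slot zero. Each core device receives cross traffic in these slots with probability at most $1/4$, independently of the others. With probability tending to one, at least $mT/2$ core devices receive none. Fewer than $mT/2$ devices are sampled in these slots, so some core counter is then at least $\delta T$ in slot zero. By \eqref{eq:indexlimit},
\begin{equation}\label{eq:x0}
\Pr(X_T(0)\ge x_0)\to1,\qquad x_0=\tfrac12\min_{\theta\in\Theta_R}\psi_\theta(\delta)>0 .
\end{equation}
Stationarity and right-continuity give $X\ge x_0$.

\subsection{Properties b) and c)}
We first show that the pair $(\theta_i,n_i^0/T)$ of the sampled device $i=i(0)$ is tight in $\Theta\times[0,\infty)$. Keep $x_0$ fixed and let $R$ vary. Suppose that device $i$ is sampled at counter $n$ and that $X_T(0)\ge x_0$. For large $T$, \eqref{eq:sandwich} implies $n\ge4$ and $n\ge x_0T/(2\sqrt{\varphi_i})$. By \eqref{eq:cons}, the probability that device $i$ is sampled at such a counter is at most the supremum of $\alpha_i(n)$ over these $n$.

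For a slow device, $\alpha_i(n)\le1/n\le2\sqrt{\varphi_i}/(x_0T)$. The slow devices therefore contribute at most $2\varepsilon_R/x_0+o(1)$. For a light device, $y=p_in\ge x_0\sqrt R/2$. By \eqref{eq:amgm} and $n/2-1\ge n/4$,
\[
\alpha_i(n)\le\frac{q_i\,n\,e^{-y/4}}{n^2}\le\frac{4\kappa_i}{x_0^2T^2}\,ye^{-y/4}.
\]
By \eqref{eq:apriori}, the light devices contribute at most $16x_0^{-2}\sup_{y\ge x_0\sqrt R/2}ye^{-y/4}$. Both contributions vanish as $R\to\infty$, so \eqref{eq:x0} shows that the sampled type is tight. A core counter of at least $KT$ forces $X_T(0)\ge\min_{\Theta_R}\psi_\theta(K)-o(1)$. This minimum tends to infinity with $K$, so the scaled counter is tight as well.

The $t$-marginal of $\nu_T$ converges to Lebesgue measure, so that of $\nu$ is at most Lebesgue measure. The tightness just proved gives $\E\,\nu\{|t|\le K\}\ge2K$. This proves b).

By Skorokhod's theorem, we may realize the convergence almost surely. Monotonicity gives $X_T(t_T)\to X(t)$ whenever $t_T\to t$ and $X$ is continuous at $t$. By b), the countably many discontinuities of $X$ carry no $\nu$-mass. Every point of the support of $\nu$ is a limit of atoms of $\nu_T$. At an atom, the index of the sampled device equals the largest index, and it was at most the largest index in every slot since its previous reset. Passing to the limit with \eqref{eq:indexlimit} proves c) at continuity points $t'$. Right-continuity gives it for all $t'$.

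\subsection{Property d)}
Let $f\ge0$ be continuous and supported in $\Theta_R\times[-K_0,K_0]$. A \emph{run} of device $i$ is a maximal block of slots in which its counter reads $0,1,\dots,m$. Give the run that starts in slot $s$ the weight $f(\theta_i,s/T)$. Let $B_T$ be the total weight of all runs, divided by $T$.

A run starts in slot $t+1$ exactly when $A_i^t+H_i^t-A_i^tH_i^t=1$. We treat the three terms in turn.
\begin{itemize}
\item By b), no mass of $\nu_T$ is lost on bounded time intervals. The terms $A_i^t$ therefore contribute $\int f(\theta,t)\,d\nu$ in the limit.
\item The contribution of the terms $H_i^t$ has variance $O(1/T)$, and its mean tends to $\iint f\pi\,d\mu\,ds$.
\item The contribution of the terms $A_i^tH_i^t$ has mean $O(1/T)$.
\end{itemize}
Thus $B_T$ converges in law, jointly with $\nu_T$, to the right side $B$ of \eqref{eq:balance}.

Fix $K$ and let $N=\lceil KT\rceil$. With $n=n_i^t$, define
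\[
\Delta_i^t=f\Big(\theta_i,\frac{t-n}T\Big)\,\one_{n<N}\,(1-A_i^t)\,q_i^{-n}\Big(\frac{1-H_i^t}{q_i}-1\Big).
\]
Given the past and the action in slot $t$, these variables are centered and independent across $i$. They are therefore orthogonal over all pairs $(i,t)$. Each has second moment $O(1/T)$, and they vanish outside a deterministic set of $O(T^2)$ pairs. Hence $T^{-1}\sum_{i,t}\Delta_i^t\to0$ in $L^2$.

Along a run with $m<N$, the sum of the $\Delta_i^t$ telescopes. It equals the weight of the run times $q_i^{-m}-1$ if the controller ends the run, and minus the weight otherwise. Let $G$ be the event that no run of positive weight reaches counter $N$, and let $\chi_K(\tau)=\min(1,(K+2-\tau)^+)$. On $G$,
\[
\frac1T\sum_{i,t}\Delta_i^t=\int f(\theta,s)\,\chi_K(t-s)\,(1-\pi/T)^{-T(t-s)}\,d\nu_T-B_T .
\]
If $G$ fails, $X_T$ reaches $\min_{\Theta_R}\psi_\theta(K)-o(1)$ in a deterministic interval of length $2K_0+1$. By stationarity, Lemma~\ref{lem:apriori}, and Markov's inequality, $\limsup\Pr(G^c)\le\gamma_K$, where $\gamma_K\to0$ as $K\to\infty$. The portmanteau theorem now gives
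\[
\Pr\Big(\int f(\theta,s)\chi_K(t-s)e^{\pi(t-s)}d\nu=B\Big)\ge1-\gamma_K .
\]
Monotone convergence as $K\to\infty$ proves \eqref{eq:balance} almost surely for this $f$. A countable family of such functions determines the two measures in \eqref{eq:balance}, which proves d).

\section{The Sampling Rate of a Type}\label{app:type}
This appendix proves Proposition~\ref{prop:type}. Fix a realization with properties a)--d), and put $h_\theta(t)=t-\psi_\theta^{-1}(X(t))$. Property c) says that $h_\theta(t)=s$ and $h_\theta(t')\le s$ for $t'\in[s,t]$. For $t'<s$, the inequality is automatic. Thus
\begin{equation}\label{eq:graph}
s=h_\theta(t)=\sigma_\theta(t)\qquad\nu\text{-almost everywhere}.
\end{equation}

\emph{1) Disintegration.} Let $B\subset\Theta_R$ be $\mu$-null, and let $\delta=\min_{\Theta_R}\psi_\theta^{-1}(x_0)>0$. Put $Z_B(c)=\int\one_B(\theta)\one_{t\le c}\,e^{\pi t}d\nu$. By b), $Z_B$ is finite and tends to zero at $-\infty$. Apply \eqref{eq:balance} to $f=\one_B(\theta)\one_{s\le c-\delta}\,e^{\pi s}$. Since $s\le t-\delta$, we get $Z_B(c)\le Z_B(c-\delta)$, so $Z_B=0$.

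The $(\theta,t)$-marginal of $\nu$ can therefore be written as $\mu(d\theta)\beta_\theta(dt)$. By b), \eqref{eq:balance}, and \eqref{eq:graph}, the following hold for $\mu$-almost every $\theta$. We fix such a type and omit its subscript.
\begin{itemize}
\item The function $Z(t)=\int_{(-\infty,t]}e^{\pi t'}\beta(dt')$ is finite.
\item For every $c$, we have $\int\one_{\sigma(t)\le c}\,dZ(t)=Z(c)+e^{\pi c}$.
\item The measure $\beta$ is carried by the set $E$ of points where $X$ is differentiable and $\sigma=h$.
\end{itemize}
The second statement is obtained first for rational $c$, and then by right-continuity. The third uses the fact that $X$ is differentiable Lebesgue-almost everywhere.

\emph{2) Continuity.} Since $\sigma$ is nondecreasing, the second statement gives
\[
Z(\sigma(t)-)+e^{\pi\sigma(t)}\le Z(t-)\le Z(t)\le Z(\sigma(t))+e^{\pi\sigma(t)} .
\]
The jump of $Z$ at $t$ is thus at most its jump at $\sigma(t)$. By iteration, it is at most $Z(\sigma^j(t))$, which tends to zero. Hence $Z$ is continuous, and
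\begin{equation}\label{eq:renewal}
Z(t)=Z(\sigma(t))+e^{\pi\sigma(t)}=\sum_{j\ge1}e^{\pi\sigma^j(t)} .
\end{equation}
In particular, the increments of $e^{\pi\sigma}$ are at most those of $Z$. So $\sigma$ is continuous, and the measure $d\sigma$ is carried by $E$.

\emph{3) Absolute continuity.} Let $t\in E$. For $t'<t$ we have $0\le\sigma(t)-\sigma(t')\le h(t)-h(t')$. For $t'>t$ we have $0\le\sigma(t')-\sigma(t)\le\sup_{[t,t']}h-h(t)$. Since $h$ is differentiable at $t$, the difference quotients of $\sigma$ at $t$ stay bounded. The singular part of a monotone function is carried by the points where its symmetric derivative is infinite, so $d\sigma$ has no singular part.

Compositions and everywhere convergent sums of nondecreasing, locally absolutely continuous functions are locally absolutely continuous. By \eqref{eq:renewal}, $Z$ is such a function, and $\beta(dt)=u(t)\,dt$. With \eqref{eq:graph} and b), this proves the description of $\nu$ and \eqref{eq:budget}.

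Finally, the nonnegative function $\sigma-h$ vanishes on $E$. Hence $\sigma'=h'$ at every point of $E$ where $\sigma$ is differentiable. This is \eqref{eq:contact}.

\section{The Entropy Inequality}\label{app:entropy}
This appendix proves Lemma~\ref{lem:entropy}. As in Appendix~\ref{app:type}, $Z$ is locally absolutely continuous. Put
\[
r=\sigma'=1-a',\qquad v=1+u,\qquad\tilde v=v\circ\sigma,
\]
with derivatives set to zero where they do not exist. Here $v$ is the total reset rate of the type. The identity $Z(t)=Z(\sigma(t))+e^{\sigma(t)}=\int_{-\infty}^{\sigma(t)}e^sv(s)\,ds$ gives
\begin{equation}\label{eq:two}
u=re^{-a}\tilde v\quad\text{almost everywhere},\qquad\int_{\sigma(t)}^te^{s-t}v(s)\,ds=1 .
\end{equation}

\emph{1) A transport identity.} If $F\ge0$ is jointly stationary with $a$, then
\begin{equation}\label{eq:transport}
\av{r\,F\circ\sigma}=\av F .
\end{equation}
Indeed, the left side is $\E\int_{\sigma(0)}^{\sigma(1)}F(s)\,ds$. Cut the line into unit intervals and shift each one to $[0,1]$. This turns the expectation into
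\[
\E\int_0^1F(s)\sum_{j\in\mathbb Z}\one_{\sigma(j)\le s<\sigma(j+1)}\,ds .
\]
The sum equals one because $\sigma(j)\to\pm\infty$ as $j\to\pm\infty$. At $+\infty$, this holds in probability by stationarity of $a$, and hence almost surely by monotonicity.

\emph{2) Integrability.} By \eqref{eq:two} and \eqref{eq:transport}, $\av{ua}\le\av{ue^a}=\av v<\infty$. Write $k$ for $k(a)$. Since $e^{-a}\le k\le1$, we have $\log(1+r)\le\log\frac{1+kr}k\le a+kr$. Also $\av{ukr}\le\av u+\av{uk|a'|}$. Hence $\av{u\log(1+r)}<\infty$.

Let $F=\min(\log v,K)$, so that $0\le F\le u$. From $v\le(1+r)\tilde v$ we get $F\le\log(1+r)+F\circ\sigma$. By \eqref{eq:two} and \eqref{eq:transport},
\[
\av{uF}\le\av{u\log(1+r)}+e^{-\delta}\av{vF}\le\av{u\log(1+r)}+e^{-\delta}\av{uF}+\av u .
\]
Thus $\av{uF}$ is bounded uniformly in $K$, and $\av{v\log v}<\infty$.

\emph{3) The entropy.} Define
\[
S(t)=\int_{\sigma(t)}^te^{s-t}\,v(s)\log v(s)\,ds,\qquad D=S+\log(1-e^{-a}).
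\]
By step 2, $S$ is stationary, integrable, and locally absolutely continuous. By \eqref{eq:two},
\begin{equation}\label{eq:Sprime}
S'=v\log v-u\log\tilde v-S\quad\text{almost everywhere}.
\end{equation}
The measure $e^{s-t}ds$ on $(\sigma(t),t)$ has mass $1-e^{-a(t)}$, and $v$ has integral one against it. Jensen's inequality gives $D(t)\ge0$, with equality only if $v=1/(1-e^{-a(t)})$ almost everywhere on $(\sigma(t),t)$.

\emph{4) A pointwise inequality.} We claim that, whenever $u=re^{-a}\tilde v$ and $k\in[e^{-a},1]$,
\begin{equation}\label{eq:point}
\Big(ku+\frac{1-k}{e^a-1}\Big)(1-r)\ \le\ -u\log\frac v{\tilde v}-\log\big(v(1-e^{-a})\big).
\end{equation}
The left side is affine in $k$, so only the two endpoints need to be checked. Both checks use $-\log z\ge1-z$ and $v=1+u$.

For $k=e^{-a}$, the left side is $e^{-a}v(1-r)=e^{-a}v-uv/\tilde v$. The right side is at least
\[
u(1-v/\tilde v)+1-v(1-e^{-a})=e^{-a}v-uv/\tilde v .
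\]
For $k=1$, the left side is $u(1-r)$, and the case $u=0$ is immediate. If $u>0$, then $v/\tilde v=r\cdot e^{-a}v/u$. Splitting the first logarithm accordingly, the right side is at least
\[
u(1-r)+(u-e^{-a}v)+1-v(1-e^{-a})=u(1-r).
\]
This proves \eqref{eq:point}.

\emph{5) Dissipation.} By \eqref{eq:Sprime}, the right side of \eqref{eq:point} equals $-S'-D$. The function $Q(y)=\int_\delta^y\frac{1-k(z)}{e^z-1}\,dz$ is bounded and continuously differentiable on $[\delta,\infty)$. Since $1-r=a'$, inequality \eqref{eq:point} with $k=k(a)$ reads
\[
\frac{d}{dt}\big(S+Q(a)\big)+u\,k(a)\,a'\le-D .
\]
Integrate over $[0,1]$ and take expectations. The first term vanishes because $S+Q(a)$ is stationary and integrable. Therefore $\av{uk(a)a'}\le-\av D\le0$.

In the case of equality, the continuous process $D$ is almost surely zero everywhere. For every $t$, we then have $v=1/(1-e^{-a(t)})$ almost everywhere on $(t-\delta,t)$. Comparing overlapping intervals shows that $a$ is constant.

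\section{Convergence of the Costs}\label{app:cost}
This appendix proves Proposition~\ref{prop:cost}. Let $\theta$ and $n$ be the type and counter of the device sampled in slot zero, and write $q=1-\pi/T$. By \eqref{eq:cons},
\begin{equation}\label{eq:corecost}
\frac1{T^2}\sum_{\rm core}J_i=\int_{\Theta_R}\frac{\varphi q}\pi\,d\mu_T-\E\Big[\one_{\Theta_R}(\theta)\,\frac{\varphi q}\pi\cdot\frac{n+1}T\Big].
\end{equation}
If $\mu=0$, the first term tends to zero, and hence so does the left side.

Let $\mu\ne0$. The law of $(\theta,n/T)$ is tight by Appendix~\ref{app:fluid}, and it is the mean measure of $(\theta,t-s)$ under $\nu_T$ per unit of time. By Propositions~\ref{prop:type} and~\ref{prop:const}, it converges weakly to $\alpha_\theta(b_\theta)\mu(d\theta)\,\delta_{b_\theta}(d\tau)$. By \eqref{eq:cons}, \eqref{eq:amgm}, and \eqref{eq:apriori}, the event $n\ge KT$ contributes at most $6R^2e^{-K/(2R)}$ to the expectation in \eqref{eq:corecost}. Since $\mu(\partial\Theta_R)=0$, the right side of \eqref{eq:corecost} converges to $\int_{\Theta_R}c_\theta(b_\theta)\,d\mu$. This proves the last assertion of the proposition.

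In the limit, the light devices add at most $\zeta_R$ to $J/T^2$, and the slow devices add at most $C\varepsilon_R$. Letting $R\to\infty$ proves \eqref{eq:up}.

For a core device,
\[
\frac{g_i(\ell T^2)}T=\frac{\varphi_iq_i}{\pi_i}-\sup_n\ T\alpha_i(n)\Big(\frac{\varphi_iq_i}{\pi_i}\cdot\frac{n+1}T-\ell\Big)^+ .
\]
The expression under the supremum is zero if $(n+1)/T\le\ell/R$. By \eqref{eq:amgm}, it is at most $Re^{-n/(2RT)}$. For $\tau=n/T$ in a compact subset of $(0,\infty)$, it is uniformly close to $\alpha_{\theta_i}(\tau)(\varphi_i\tau/\pi_i-\ell)^+$. Hence $g_i(\ell T^2)/T-g_{\theta_i}(\ell)\to0$ uniformly over the core. Apply \eqref{eq:glow} to the other devices and take $\lambda=\ell T^2$ in the definition of $L^*$. This gives
\[
\liminf\frac{L^*}{T^2}\ge\zeta_R\big(1-e^{(1-\ell R)/2}\big)+\int_{\Theta_R}g_\theta(\ell)\,d\mu-\ell .
\]
Letting $R\to\infty$ proves \eqref{eq:down}.

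\section{Performance of the Second-Order Index Policy}\label{app:second}
This appendix proves Theorem~\ref{thm:S}.

\subsection{The Upper Bound}
Take $T=\sqrt{J^*}$ and a subsequence as in Section~\ref{sec:fluid}. If $\mu=0$, letting $\ell\downarrow0$ in Proposition~\ref{prop:cost} gives $J_{\rm S}/J^*\to1$. Otherwise take $\ell=8x^2/25$. We show that, for every type,
\begin{equation}\label{eq:pertype}
g_\theta(\ell)-\ell\alpha_\theta(b_\theta)\ge\tfrac{24}{25}\,c_\theta(b_\theta).
\end{equation}
Integrating this inequality and using \eqref{eq:level}, \eqref{eq:up}, and \eqref{eq:down} gives $\limsup J_{\rm S}/T^2\le\frac{25}{24}\liminf L^*/T^2\le\frac{25}{24}$.

Put $y=\pi b_\theta=\pi x/\sqrt\varphi$, so that $w(y^*)=8y^2/25$. After multiplication by $\pi(e^y-1)/(\varphi y)$, inequality \eqref{eq:pertype} becomes
\begin{equation}\label{eq:P}
\frac{e^y-1}y\,e^{-y^*}\le P(y):=\frac{e^y-1+24y-8y^2}{25y}=1-\frac{3y}{10}+\sum_{n\ge2}\frac{y^n}{25\,(n+1)!}.
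\end{equation}

We first claim that $w(z+z^2/6)\le z^2/2$ for $z\ge0$. Both sides vanish at zero, and the inequality between their derivatives is equivalent to $e^{-z-z^2/6}\ge(1-2z/3)/(1+z/3)$. This is clear for $z\ge3/2$. For smaller $z$, it follows from
\[
\log(1+z/3)-\log(1-2z/3)\ge\Big(\frac z3-\frac{z^2}{18}\Big)+\Big(\frac{2z}3+\frac{2z^2}9\Big)=z+\frac{z^2}6 .
\]
Taking $z=4y/5$ gives $y^*\ge4y/5+8y^2/75$. Comparing power series gives $\sinh z\le ze^{z^2/6}$, so $(e^y-1)/y\le e^{y/2+y^2/24}$. The left side of \eqref{eq:P} is therefore at most $e^{-0.3y-0.065y^2}$.

Since $P(0)=1$, it remains to show that $P(y)e^{0.3y+0.065y^2}$ is nondecreasing. In the power series of $P'+(0.3+0.13y)P$, the constant term is zero, and every other coefficient except that of $y^2$ is positive. Keeping the terms up to $y^5$ and rounding their coefficients down gives
\begin{align*}
\frac{10^4}{y}\big(P'+(0.3+0.13y)P\big)&\ge533-320y+27y^2+5y^3+y^4\\
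&=(y^2-7)^2+5y(y-2.5)^2+(66y^2-351.25y+484).
\end{align*}
The last quadratic has negative discriminant, so the right side is positive. This proves \eqref{eq:P}.

\subsection{The Lower Bound}
Fix a small $\eta>0$, and put $m_1=\frac56(e^\eta-1)$ and $m_2=\frac\eta{24}(e^4-1)$. For a large integer $T$, take $\lfloor m_1T\rfloor$ devices with $p_i=1/T$ and $\lfloor m_2T\rfloor$ devices with $p_i=4/(\eta T)$, all of weight one. The sequence is large-scale by Proposition~\ref{prop:families}a). For small $\eta$ we have $J^*\le\sum_i\kappa_i\le T^2$, so Section~\ref{sec:fluid} applies with this $T$. The measure $\mu$ has masses $m_1$ and $m_2$ at $\pi=1$ and $\pi=4/\eta$.

For the second-order index, $x=\eta$ solves \eqref{eq:level}, with sampling shares $5/6$ and $1/6$. By Proposition~\ref{prop:cost},
\[
\lim\frac{J_{\rm S}}{T^2}=\frac56(e^\eta-1-\eta)+\frac{\eta^2}{96}(e^4-5).
\]
By \eqref{eq:gtheta} and \eqref{eq:match}, the limiting cost of the Whittle index policy is at most $\int c_\theta(\tilde b_\theta)\,d\mu$ for any thresholds $\tilde b_\theta$ whose total rate is one. Choose $\tilde b=\log(1+m_1)$ for the first type and $\tilde b=\infty$ for the second. Then
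\[
\limsup\frac{J^*}{T^2}\le m_1-\log(1+m_1)+\frac{\eta^2}{96}(e^4-1).
\]
As $\eta\downarrow0$, the ratio of the two right sides tends to
\[
\frac{5/12+(e^4-5)/96}{25/72+(e^4-1)/96}=\frac{e^4+35}{e^4+97/3}>1.0306 .
\]
Any sufficiently small fixed $\eta$ therefore gives $\liminf J_{\rm S}/J^*>1.03$.

\begin{thebibliography}{99}
\bibitem{SLCD} Y.~Shao, S.~C. Liew, H.~Chen, and Y.~Du, ``Flow sampling: Network monitoring in large-scale software-defined IoT networks,'' arXiv:2007.10660, 2020.
\bibitem{Whittle} P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.
\bibitem{WW} R.~R. Weber and G.~Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol.~27, pp.~637--648, 1990.
\bibitem{Verloop} I.~M. Verloop, ``Asymptotically optimal priority policies for indexable and nonindexable restless bandits,'' \emph{Ann. Appl. Probab.}, vol.~26, pp.~1947--1995, 2016.
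\bibitem{Kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' arXiv:1801.01803, 2018.
\bibitem{Maatouk} A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides, ``On the optimality of the Whittle's index policy for minimizing the age of information,'' arXiv:2001.03096, 2020.
\bibitem{Kriouile} S.~Kriouile, M.~Assaad, and A.~Maatouk, ``On the global optimality of Whittle's index policy for minimizing the age of information,'' arXiv:2102.02528, 2021.
\bibitem{HXCW} Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang, ``Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits,'' arXiv:2402.05689, 2024.
\bibitem{ZHW} X.~Zhang, Y.~Hong, and W.~Wang, ``Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs,'' arXiv:2502.06072, 2025.
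\bibitem{NG} D.~Narasimha and N.~Gast, ``Model predictive control is almost optimal for heterogeneous restless multi-armed bandits,'' arXiv:2511.08097, 2025.
\bibitem{MMP} P.~Michel, S.~Mischler, and B.~Perthame, ``General entropy equations for structured population models and scattering,'' \emph{C. R. Math.}, vol.~338, pp.~697--702, 2004.
\bibitem{Willems} J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, pp.~321--351, 1972.
\end{thebibliography}

\end{document}
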